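# Bayesian Detection in Bounded Height Trees with Large Relay Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the Bayesian error exponent of a relay tree approaches that of the parallel configuration as the relay alphabet size $D$ grows, and whether a small branching factor remains an advantage. The leaves lie at a fixed depth $h$ and send conditionally i.i.d. messages with fixed laws. The number of leaves per relay tends to infinity before $D$ does, and the relay strategies are unrestricted. For rapidly branching trees, we show that the loss in the exponent is asymptotic to $K(h-1)^2/D^2$, with $K$ explicit. In a symmetric tree of height two, two relays lose a quarter of this amount and three relays lose less than $0.94$ of it. However, the advantage vanishes to leading order once the number of relays exceeds an absolute constant. This saturation is peculiar to height two: for $h\ge3$, every finite branching factor gives a strictly smaller leading term than rapid branching.

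**Index Terms**

Chernoff information, decentralized detection, high-rate quantization, tree networks.

## I. INTRODUCTION

A relay in a detection tree condenses many observations into one short message. Under the Neyman-Pearson criterion, this often costs nothing in the error exponent [2]. Under the Bayesian criterion, Tay, Tsitsiklis and Win [1] showed that trees generally fall short of the parallel configuration of [3].

For one-bit relays and restricted classes of strategies, [1] finds the exponents of two families: $r$-symmetric trees, which have a fixed branching factor $r$ above the first level, and rapidly branching trees. Multiplying $r$ by an integer greater than one makes the exponent strictly worse, and the rapidly branching exponent is reached only in the limit. This suggests keeping $r$ small.

We ask what this design rule is worth when relays can send more than one bit. The following example shows the form of the answer.

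**Example 1** (Gaussian Shift). Suppose that the leaves forward Gaussian observations whose mean depends on the hypothesis, and that each relay sends one of $D$ symbols. As $D\to\infty$, a rapidly branching tree of height $h$ loses a fraction
$$(1+o(1))\,\pi^2(h-1)^2/D^2$$
of the parallel exponent. Doubling the number of relay levels therefore costs one bit per message.

Now let $h=2$, and divide the leaves equally among $r$ relays. For $r=2$ the fraction lost is asymptotic to $\pi^2/(4D^2)$, so this architecture saves one bit. For $r=3$ there is a smaller saving. For all $r$ beyond an absolute constant, the fraction lost is asymptotic to $\pi^2/D^2$, just as with infinitely many relays. $\square$

Non-binary relays have been studied for regular trees of growing height [4], [5]. In particular, the equally spaced quantizers of Kanoria and Montanari [4] retain a factor $1-1/D$ per level, which is a relative loss of order $1/D$ at any fixed height.

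Losses of order $D^{-2}$ are familiar from the high-rate quantization of single scalar observations [6]–[8]. There, the loss is an average of terms quadratic in the cell widths. When a relay holds many observations, the worst combination of cells decides the exponent, and its cost is linear in the widths. The relative alignment of different relays' thresholds then affects the leading term.

Symmetric trees of height two are also instances of zero-rate multiterminal testing [9], [10]. The closest work there is that of Xu and Huang [11], who describe the exponents of two terminals with fixed alphabets geometrically. Our reduction to a covering problem and our two-relay scheme are in the same spirit. We are not aware of earlier results on the sharp large-alphabet constant, or on its dependence on the height and the branching factor.

Section II describes the model, and Section III converts it to a covering problem on the line. Section IV treats rapidly branching trees. Section V treats symmetric trees and shows that saturation occurs exactly when $h=2$. Section VI lists what remains open.

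## II. PROBLEM FORMULATION

The hypotheses $H_0,H_1$ have positive prior probabilities. Each tree in a sequence $(T_n)$ is directed towards its fusion center $f$, and all its leaves are $h\ge2$ hops from $f$. Leaves have level $0$ and $f$ has level $h$. The nodes at levels $1,\dots,L$, where $L=h-1$, are *relays*.

Only the leaves make observations. As in [1, Section IV-B], they all apply one fixed function to their observations; it may be the identity. Under $H_j$, the leaf messages are i.i.d. with law $\mathbb P_j$. Each relay applies an arbitrary function with values in $\{1,\dots,D\}$ to the messages it receives. These functions may vary with the relay and with $n$. Let $P_e^*(T_n)$ be the infimum of the error probability over all relay functions and fusion rules. Randomization does not reduce it. Let $l(v)$ be the number of leaves below $v$.

The following assumptions are in force throughout.

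**Assumption 1.** *The laws $\mathbb P_0,\mathbb P_1$ are distinct and equivalent, and both Kullback-Leibler divergences between them are finite.*

**Assumption 2.** *The minimum of $l(v)$ over the level 1 nodes tends to infinity with $n$.*

If a relay $i$ is an immediate predecessor of $v$, its *weight* is $\alpha_i=l(i)/l(v)$.

**Definition 1.** *For $r\ge2$, the sequence is $r$-symmetric if every node of level at least 2 has $r$ immediate predecessors and all weights tend to $1/r$. It is rapidly branching if the largest weight tends to zero.*

The second condition is implied by the definition of rapid branching in [1].

Let $\Lambda(\theta)=\log\mathbb E_0[(d\mathbb P_1/d\mathbb P_0)^\theta]$. This function is continuously differentiable on $[0,1]$, and smooth with $\Lambda''>0$ on $(0,1)$. Let $\lambda\in(0,1)$ be its minimizer, and set
$$C=-\Lambda(\lambda),\qquad \sigma^2=\Lambda''(\lambda),\qquad K=2\pi^2\lambda^2(1-\lambda)^2\sigma^2 .$$
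The parallel configuration has error exponent $-C$. In Example 1, $K=\pi^2C$. We study the loss
$$\Delta(D)=C+\limsup_{n\to\infty}\frac1{l(f)}\log P_e^*(T_n)$$
through the normalized constants
$$c^-=\liminf_{D\to\infty}\frac{D^2\Delta(D)}{KL^2},\qquad c^+=\limsup_{D\to\infty}\frac{D^2\Delta(D)}{KL^2}.$$
Throughout, $p(u)=1+u^2$.

## III. AN EQUIVALENT COVERING PROBLEM

A *tent* with apex $(m,R)$ is the function $s\mapsto R-|s-m|$. A *zigzag of order $D$* is a maximum of at most $D$ tents. It divides the line into at most $D$ intervals, called *cells*, on each of which it equals one tent. Note that a 1-Lipschitz function dominates a tent everywhere if it does so at the apex.

For a large real parameter $N$, put
$$\varepsilon=\frac{4\lambda(1-\lambda)\sigma^2L}{N^2},\qquad \Delta_N=2\lambda(1-\lambda)L\varepsilon=\frac{KL^2}{(\pi N/2)^2}.$$
We represent a pair $(x,y)$ of exponents, one for each hypothesis, by the tent
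$$\tau_{x,y}(s)=L+\min\Big\{s+\frac{C-\Delta_N-x}{\lambda\varepsilon},\;-s+\frac{C-\Delta_N-y}{(1-\lambda)\varepsilon}\Big\}.$$
The map from pairs to apexes is an affine bijection, and
$$\begin{aligned}\tau_{x,y}\ge\tau_{x',y'}&\iff x\le x'\text{ and }y\le y',\\ \tau_{x,y}(0)\le L&\iff\max\{x,y\}\ge C-\Delta_N.\end{aligned}\tag{1}$$

The large deviation rates of the normalized log-likelihood ratio at the value $\Lambda'(\theta)$ are
$$x(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad y(\theta)=x(\theta)-\Lambda'(\theta),\qquad 0\le\theta\le1.$$
The corresponding apex satisfies
$$\frac{dm}{d\theta}=\frac{(\lambda+\theta-2\lambda\theta)\Lambda''(\theta)}{2\lambda(1-\lambda)\varepsilon},\qquad \frac{dR}{d\theta}=\frac{(\lambda-\theta)\Lambda''(\theta)}{2\lambda(1-\lambda)\varepsilon}.$$
It therefore traces the graph of a function $-Q$ over an interval $J$, and $Q'$ increases from $-1$ to $1$. Extend $Q$ to $\mathbb R$ with slopes $\pm1$.

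At $\theta=\lambda$ we have $m=s_0:=(1-2\lambda)L$, $Q=Q'=0$ and $Q''=2L/N^2$. Moreover, $\varepsilon Q(s_0+t/\varepsilon)$ does not depend on $N$. Hence $Q$ is nonnegative, convex and 1-Lipschitz, the endpoints of $J$ are of order $\pm N^2$, and
$$Q(Nu)\to Lu^2,\qquad 1+Q(s)\ge c\,(1+s^2/N^2)\quad(s\in J).\tag{2}$$
Here $c>0$ is independent of $N$, and the convergence is locally uniform together with two derivatives.

Suppose that each relay $i$ is assigned a zigzag $\rho_i$. At level 1 set $g_v=-Q$. At higher levels set
$$g_v(s)=\max\Big\{\sum_i\alpha_i\rho_i(s_i):\sum_i\alpha_is_i=s\Big\},$$
where $i$ runs over the immediate predecessors of $v$. By the triangle inequality, $g_v$ is the maximum of the *averaged tents*. These have apexes $\sum_i\alpha_i(m_i,R_i)$, where $(m_i,R_i)$ is an apex of $\rho_i$.

**Definition 2.** *A design of order $D$ is an assignment of zigzags of order $D$ such that $\rho_v\ge g_v$ for every relay $v$, and $g_f(0)\le L$.*

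**Proposition 1.** *Fix $D$ and $N$. If $T_n$ has a design of order $D$ for all large $n$, then $\Delta(D)\le\Delta_N$. If $\Delta(D)<\Delta_N$, then such designs exist for all large $n$. For $r$-symmetric sequences, both statements hold with all weights replaced by $1/r$.*

The proof is in Appendix A. Thus, designs of order $(b+o(1))\pi N/2$, as $N\to\infty$, give $c^+\le b^2$. A lower bound of this form on the order of all designs gives $c^-\ge b^2$.

Our constructions use the following lemma.

**Lemma 1.** *Let $F^-,F^+$ be 1-Lipschitz functions, depending on $N$, with $F^+-F^-\ge c(1+s^2/N^2)$ on $J$ for a fixed $c>0$. Suppose that on each window $|s|\le AN$ the Lipschitz constant of $F^-$ tends to zero, and that $(F^+-F^-)(Nu)$ converges locally uniformly to $w(u)$. Let $U$ be $\mathbb R$ or a set $\{|u|\ge a\}$. Then there is a zigzag of order*
$$\frac N2\int_U\frac{du}{w(u)}+o(N)$$
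*that dominates $F^-$ on $J\cap NU$ and has its apexes on the graph of $F^+$ over that set.*

*Proof:* If $F^-$ is $\kappa$-Lipschitz near $m$, the tent with apex $(m,F^+(m))$ dominates $F^-$ within distance $(F^+-F^-)(m)/(1+\kappa)$ of $m$. On a fixed window we may therefore space the apexes $(2-o(1))w$ apart. Outside it, take $\kappa=1$. The part of $J$ with $2^jAN\le|s|\le2^{j+1}AN$ needs $O(1+N/(2^jA))$ tents, for a total of $O(\log N+N/A)$. Let $N\to\infty$ and then $A\to\infty$. ∎

## IV. RAPIDLY BRANCHING TREE SEQUENCES

**Theorem 1.** *Fix $h\ge2$, and suppose that Assumptions 1-2 hold.*

*(i) Every tree sequence has $c^+\le1$.*

*(ii) Every rapidly branching sequence satisfies*
$$\Delta(D)\sim\frac{2\pi^2\lambda^2(1-\lambda)^2\sigma^2(h-1)^2}{D^2}\qquad(D\to\infty).$$

*(iii) For $r$-symmetric sequences, $c^-\to1$ as $r\to\infty$.*

*Proof:* For $0\le k\le L$, the function $F_k=-Q+k(1+Q/L)$ is concave and 1-Lipschitz, with $F_0=-Q$ and $F_L=L$. At level $k$, apply Lemma 1 with $F^-=F_{k-1}$, $F^+=F_k$ and $U=\mathbb R$. Here $w=p$, so the order is $\pi N/2+o(N)$.

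By concavity, $g_v\le F_{k-1}$ at level $k$. Hence $\rho_v\ge g_v$ on $J$. Since $g_v$ is a maximum of tents with apexes over $J$, the inequality holds everywhere. Likewise $g_f\le F_L=L$. This proves (i).

For (ii) and (iii), consider a design whose weights are all at most $\alpha$. Fix $A\ge2$, and put $B=5LA^2$, $\zeta=hB\alpha$ and $W=[-2AN,2AN]$. By induction on the level, $\rho_v\ge-Q\ge-B$ on $W$ for large $N$.

For a level $k$ relay $v$, let $\phi_v$ be the least concave majorant on $W$ of $\min\{\rho_v,kB\}$. Set $\bar\phi_v=-Q$ at level 1, and $\bar\phi_v=\sum_i\alpha_i\phi_i$ at higher levels. We claim that
$$g_v\ge\bar\phi_v-\zeta\quad\text{on }W.\tag{3}$$

This is the Shapley-Folkman argument. Write each point $(s,\phi_i(s))$ as a mixture of two points on the graph of the truncated $\rho_i$. Vary the mixing coefficients to maximize the weighted mean height, keeping the weighted mean abscissa equal to $s$. This linear program has one equality constraint, so some optimum has at most one fractional coefficient. For that predecessor, replace the mixed height by the value of $\rho_i$ at the mixed abscissa. The cost is at most $\alpha(L+1)B=\zeta$, which proves (3).

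Let $d_v=\phi_v-\bar\phi_v+2\zeta$. Since $\bar\phi_v\le(k-1)B$, (3) gives $d_v\ge\zeta$. The functions $\phi_v,\bar\phi_v$ are concave and bounded on $W$, so they are $O(1/N)$-Lipschitz on $[-AN,AN]$. Cut this interval into $\lceil\sqrt N\rceil$ equal blocks, and take $N$ large.

Suppose that $d_v\le B-1$ somewhere in a block. Then $\phi_v<kB$ throughout the block, so $\bar\phi_v-\zeta\le\rho_v\le\phi_v$ there. The oscillation of $\rho_v$ on the block is thus at most the minimum of $d_v$ on it. A tent with oscillation at most $d$ occupies a length of at most $2d$, so the block meets at least $\int_{\rm block} ds/(2d_v)$ cells.

Now $1/d\ge2/p-d/p^2$, and the right-hand side is negative when $d>B-1$ and $|u|\le A$. Summing over the blocks gives
$$\frac{2D}N\ge\int_{-A}^A\Big(\frac2{p(u)}-\frac{d_v(Nu)}{p(u)^2}\Big)du-o(1).\tag{4}$$

Average (4) within each level, weighting a relay by the product of the weights on its path to $f$. Then average over the $L$ levels. The $d_v$ telescope to
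$$(\bar\phi_f+Q)/L+2\zeta.$$
By concavity and (3), $\frac12(\bar\phi_f(s)+\bar\phi_f(-s))\le\bar\phi_f(0)\le L+\zeta$. Using (2), we obtain
$$\frac{2D}N\ge\int_{-A}^A\Big(\frac2p-\frac{p+3\zeta}{p^2}\Big)du-o(1)\ge2\arctan A-5\zeta-o(1).$$
Taking $A$ large and then $\alpha$ small brings this bound arbitrarily close to $\pi$. Parts (ii) and (iii) follow from Proposition 1. ∎

## V. SYMMETRIC TREE SEQUENCES

With a finite branching factor, the averaged tents leave gaps between their apexes. A design can try to exploit these gaps by aligning the thresholds of different relays.

### A. Height Two with Few Relays

For $h=2$, a design consists of zigzags $\rho_1,\dots,\rho_r\ge-Q$ such that
$$\sum_i(\rho_i(s_i)-1)\le0\qquad\text{whenever }\sum_is_i=0.\tag{5}$$

We first set up two tools for lower bounds. Fix $A$. Cut $[-AN,AN]$ at the cell boundaries of $\rho_i$ and at $O(\sqrt N)$ further points, so that each resulting *piece* has length at most $\sqrt N$. Let $Z_i$ be the set of endpoints of the pieces. Let $\omega_i(u)$ be half the length of the piece containing $Nu$, and put $e_i=\omega_i-p$. Counting pieces gives
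$$\int_{-A}^A\frac{du}{\omega_i}\le\frac{2D}N+o(1).\tag{6}$$
On a piece, $\rho_i$ is a tent that dominates $-Q$ at both ends. Hence, uniformly for $|s|\le AN$,
$$\rho_i(s)-1\ge\operatorname{dist}(s,Z_i)-p(s/N)-o(1).\tag{7}$$
In particular, $\rho_i-1\ge e_i(u)-o(1)$ at the midpoint of the piece containing $Nu$.

The second tool is a coupling familiar from the theory of joint mixability [12]. Let $\nu$ be the measure with density $(2/\pi)(1+|\mathbf z|^2)^{-3}$ on the ball $|\mathbf z|\le A$ in $\mathbb R^3$. Its mass is less than $2$, and its projection on any unit vector has density
$$\mu(u)=p(u)^{-2}-p(A)^{-2},\qquad|u|\le A.$$
For any $k\ge2$, choose $k$ unit vectors $\mathbf v_i$ with sum zero. The variables $u_i=\langle\mathbf z,\mathbf v_i\rangle$ then sum to zero, and each has density $\mu$.

**Proposition 2.** *For an $r$-symmetric sequence of height two, $c^-\ge(1-1/r)^2$. If $r=2$, then $c^-=c^+=1/4$. If $r=3$, then $c^+<0.94$.*

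*Proof:* Given $u_i\in[-A,A]$ with sum zero, take $s_i$ to be the corresponding midpoint for $i<r$, and choose $s_r$ to make the sum zero. Since $\rho_r(s_r)\ge-u_r^2-o(1)$, (5) gives
$$\sum_{i<r}\omega_i(u_i)\le\sum_{i\le r}p(u_i)+o(1).$$
Integrate against $\nu$. As $\int p\mu\le\pi$, some $i$ has $\int\omega_i\mu\le\pi r/(r-1)+o(1)$. By (6) and the Cauchy-Schwarz inequality,
$$2D/N+o(1)\ge\Big(\int\sqrt\mu\Big)^2\Big/\int\omega_i\mu.$$
Since $\int\sqrt\mu\to\pi$ as $A\to\infty$, the lower bound follows.

For $r=2$, obtain $\rho_1$ from Lemma 1 with $F^-=-Q$ and $F^+(s)=2+Q(-s)$. Its order is $\pi N/4+o(N)$. The function $2-\rho_1(-s)$ dominates $-Q$ and has slopes $\pm1$. Let $\rho_2$ have its apexes at the local maxima of this function on $J$, including any at the endpoints. Then $\rho_2$ equals this function on $J$ and never exceeds it. Thus (5) holds, with at most one additional tent.

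For $r=3$, use tents of height $3/2$ centered at points of $3\mathbb Z+1/2$. Three such centers have a sum of absolute value at least $3/2$, which gives (5). Consecutive centers may be $3k$ apart wherever $Q\ge3(k-1)/2$. Treating the tails as in Lemma 1, we obtain the order
$$N\int_{\mathbb R}\frac{du}{3(1+\lfloor2u^2/3\rfloor)}+o(N)=N\sqrt{\tfrac23}\,S+o(N),\qquad S=\sum_{k\ge1}\frac1{(k+1)\sqrt k}.$$
The first four terms of $S$ sum to less than $0.9801$. By convexity, the rest sum to at most $\int_{4.5}^\infty dx/((x+1)\sqrt x)<0.8811$. Hence $c^+\le8S^2/(3\pi^2)<0.94$. ∎

### B. Saturation at Height Two

Proposition 2 and Theorem 1 might suggest an advantage that decays like $1/r$. In fact it ends at a finite $r$.

**Theorem 2.** *There is an absolute constant $r_0$ such that, under Assumptions 1-2, every $r$-symmetric sequence of height two with $r\ge r_0$ satisfies $\Delta(D)\sim K/D^2$.*

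The reason is that the cell lengths of an efficient quantizer must vary with position. Two such partitions behave like the scales of a vernier: for most relative shifts, they have a pair of nearly coinciding cells. The next lemma, proved in Appendix B, quantifies this.

**Lemma 2.** *Let $0<\eta\le10^{-6}$ and $N\ge\eta^{-2}$. For $i=1,2$, let $p_i(u)=p(u)+M_i+\beta u$, with $|M_i|,|\beta|\le0.01$. Let $Z_i$ cut an interval containing $[-2N,2N]$ into finitely many pieces of length at most $\sqrt N$, with half-length function $\omega_i$. Suppose that*
$$\int_{-2}^2d_i\,du\le\eta,\qquad d_i:=|\omega_i-p_i|+|1/\omega_i-1/p_i|.$$
*Then, for all $t\in[1,2]$ outside a set of measure at most $1/4$, there are $s_1,s_2\in[0,2N]$ with $s_1+s_2=Nt$ and*
$$\sum_{i=1}^2\operatorname{dist}(s_i,Z_i)\ge\sum_{i=1}^2p_i(s_i/N)-5\cdot10^4\,\eta.$$

*Proof of Theorem 2:* By Theorem 1(i), it suffices to show that $c^-\ge1$. Otherwise there are $\xi>0$ and designs, for arbitrarily large $N$, with $2D/N\le\pi-3\xi$. Fix $A\ge5$ such that $\int p\mu\ge\pi-\xi$. In this proof, constants in $O(\cdot)$ are absolute, and $N$ is large in terms of $r$, $A$, $\xi$ and the laws $\mathbb P_j$.

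*Step 1: every group of relays has a surplus.* We have $p^2\mu\le1$ and $p^2/\omega_i=p-e_i+e_i^2/\omega_i$. Thus (6) gives
$$\int e_i\mu\ge\xi+\int\frac{e_i^2}{\omega_i}\,\mu.\tag{8}$$
For a set $G$ of at least four relays, define
$$P_G=\sup\Big\{\sum_{i\in G}e_i(u_i):|u_i|\le A,\ \sum_{i\in G}u_i=0\Big\}.$$
The coupling yields
$$4\xi\le\sum_{i\in G}\int e_i\mu\le2P_G.\tag{9}$$
Passing to midpoints gives points $s_i$, $i\in G$, with
$$\Big|\sum_{i\in G}s_i\Big|\le|G|\sqrt N,\qquad\sum_{i\in G}(\rho_i(s_i)-1)\ge P_G-o(1).\tag{10}$$
To contradict (5), we must cancel the residual sum of the $s_i$ at a cost proportional to the surplus, however small that is.

*Step 2: four relays can cancel the residual.* We claim that there is an absolute $K_0$ with the following property. If $|G|=4$ and $|t_0|\le r\sqrt N$, there are $s_i$, $i\in G$, with
$$\sum_{i\in G}s_i=t_0,\qquad\sum_{i\in G}(\rho_i(s_i)-1)\ge-K_0P_G.\tag{11}$$

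Write $G=\{1,2,3,4\}$ and $P=P_G$, and let $P_0$ be a small absolute constant. If $P\ge P_0$, take $s_i=t_0/4$. The second sum in (11) is then at least $-5\ge-5P/P_0$. So assume that $P<P_0$.

We first show that the $e_i$ are nearly affine. This is an integral form of the stability of Cauchy's equation (cf. [13]). Set
$$E(u,y,z)=e_1(u)+e_2(y)+e_3(z)+e_4(-u-y-z).$$
Use the coupling whose four vectors form a regular tetrahedron. Then $E\le P$ and $\int E\,d\nu>0$, so $\int|E|\,d\nu\le4P$. Since $\sum u_i^2=\frac43|\mathbf z|^2$ and $A\ge5$, the density of $(u_1,u_2,u_3)$ has a positive absolute lower bound on $[-2,2]\times[-1,1]^2$. The Lebesgue integral of $|E|$ over this box is therefore $O(P)$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and put
$$g(u)=e_1(u)-\iint E(u,y,z)\varphi(y)\varphi(z)\,dy\,dz.$$
The term $e_1$ cancels, so $g$ is smooth. Because $\int\varphi'=0$,
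$$g''(u)=-\iint E(u,y,z)\varphi'(y)\varphi'(z)\,dy\,dz.$$
Both $e_1-g$ and $g''$ thus have norm $O(P)$ in $L^1[-2,2]$. Consequently $e_1$ is within $O(P)$ of an affine function in this norm. By symmetry, each $e_i$ is within $O(P)$ of some $M_i+\beta_iu$.

Substituting into $E$ on $[-\frac12,\frac12]^3$ shows that $\sum M_i$ and all $\beta_i-\beta_4$ are $O(P)$. After adjusting the coefficients by $O(P)$, we have
$$\sum_iM_i=0,\qquad\int_{-2}^2|\omega_i-p_i|=O(P),\qquad p_i(u):=p(u)+M_i+\beta u.$$

We next verify the other hypotheses of Lemma 2. By (8) and (9), $\int_{-2}^2e_i^2/\omega_i=O(P)$. The Cauchy-Schwarz inequality gives
$$\Big(\int_{-2}^2|e_i|\Big)^2\le O(P)\Big(10+\int_{-2}^2|e_i|\Big).$$
Hence $M_i$ and $\beta$ are $O(\sqrt P)$, and are at most $0.01$ in absolute value if $P_0$ is small.

Where $\omega_i\ge1/2$, we have $|1/\omega_i-1/p_i|\le3|\omega_i-p_i|$. Elsewhere $|e_i|>1/2$, and $|1/\omega_i-1/p_i|\le4e_i^2/\omega_i$. So Lemma 2 applies with $\eta$ equal to an absolute multiple of $P$. The condition $N\ge\eta^{-2}$ holds for large $N$ because $P\ge2\xi$.

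Apply the lemma to relays 1 and 2, and its mirror image to relays 3 and 4. Each exceptional set has measure at most $1/4$, and $t_0/N\to0$. We can therefore choose $t$ so that both conclusions hold, with $s_1+s_2=Nt$ and $s_3+s_4=t_0-Nt$. By (7),
$$\sum_{i\in G}(\rho_i(s_i)-1)\ge\sum_iM_i+\beta t_0/N-O(P)-o(1).$$
Since $\sum M_i=0$ and $P\ge2\xi$, this proves (11).

*Step 3: conclusion.* Let $k=\lfloor r/4\rfloor$. Split the relays into $k-1$ groups of four and one group of four to seven. Among the first $k-1$ groups, reserve one with the least surplus $P$. Use (10) for all other groups, and cancel their total residual by applying (11) to the reserved group. Then (5) gives
$$(k-2-K_0)P\le o(1).$$
As $P\ge2\xi$, this is impossible when $k\ge K_0+3$. ∎

### C. Absence of Saturation in Taller Trees

With two levels of relays, the first can use cells of constant length near the origin, while the second compensates for this choice. The cost turns out to be of smaller order than the gain from alignment.

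**Theorem 3.** *For each $h\ge3$ there is $b_h>0$ such that, under Assumptions 1-2, every $r$-symmetric sequence of height $h$ satisfies*
$$c^+\le1-b_h\,r^{-5/2}.$$

*Proof:* Let $a^2=\kappa/r$, where $0<\kappa\le1/30$ is a small constant depending only on $h$. Constants in bounds of the form $O(a^j)$ also depend only on $h$. Define the continuously differentiable function
$$\psi(u)=\begin{cases}3a^2-u^2,&|u|\le a,\\(3a-|u|)^2/2,&a\le|u|\le3a,\\0,&|u|\ge3a.\end{cases}$$
Let $w_1=(1+\beta)(p+\psi)$, with $\beta$ chosen so that $\int du/w_1=\pi/(1+a^5)$. Then $\beta=O(a^3)$. On $[-a,a]$, $w_1$ equals the constant $b=(1+\beta)(1+3a^2)$.

Replace the functions in the proof of Theorem 1(i) by $F_0=-Q$ and
$$\begin{aligned}F_1(s)&=-Q(s)+(1+\beta)\big(1+Q(s)/L+\psi(s/N)\big),\\ F_k(s)&=L-(L-k)(1+a^5)\big(1+Q(s)/L\big),\qquad2\le k\le L.\end{aligned}$$
For small $a$ and large $N$, these are concave and 1-Lipschitz. Indeed, on $|u|\le3a$ the second derivative of $F_1(Nu)$ is at most $-2L+3(1+\beta)+o(1)$, which is negative because $L\ge2$. On $|u|<a$ it equals $-2L+o(1)\le-3$.

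Consecutive functions satisfy the hypotheses of Lemma 1, with limiting widths $w_1$ and
$$w_2=2p-w_1-(L-2)a^5p,\qquad w_k=(1+a^5)p\quad(k\ge3).$$
The relative deviation $e=w_1/p-1$ satisfies $|e|=O(a^2)$ and $\int e^2/p=O(a^5)$. Its linear terms cancel in $1/w_1+1/w_2$. Hence
$$\int\frac{du}{w_2}=\pi+O(a^5),\qquad\int\frac{du}{w_k}=\frac\pi{1+a^5}\quad(k\ne2).\tag{12}$$

*Level 1.* Use Lemma 1 on $|s|\ge aN$. Cover $|s|\le aN$ by tents with apexes on the graph of $F_1$ over a lattice $2b_N\mathbb Z$, where $b_N=b-o(1)$. The order is $(N/2)\int du/w_1+o(N)$.

Let $g$ be the resulting function $g_v$ at level 2. Put $\eta=a^2/(4r)$ and $\mathcal L=(2b_N/r)\mathbb Z$. Call $z$ *clear* if $\operatorname{dist}(z,\mathcal L)\ge2\eta$. Besides $g\le F_1$, we have
$$g(z)\le F_1(z)-\eta\qquad\text{for clear }z\text{ with }|z|\le aN/2.\tag{13}$$

To see this, let $T$ be the tangent to $F_1$ at $z$; its slope is $o(1)$. An averaged tent formed from centers $m_1,\dots,m_r$ with mean $\bar m$ has value at $z$ at most
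$$F_1(z)-\tfrac12|z-\bar m|-\frac1r\sum_i(T-F_1)(m_i).$$
If all the centers lie in $2b_N\mathbb Z$, then $|z-\bar m|\ge2\eta$. Otherwise some $|m_i|\ge aN$, and $(T-F_1)(m_i)\ge\frac32(a/2)^2>r\eta$. Either case gives (13).

*Level 2.* Starting at $z_0=-aN/2$, define
$$z_{j+1}=z_j+2w_2(z_j/N)+\chi_j\eta-\epsilon_N$$
for as long as $z_{j+1}\le aN/2$. Here $\chi_j$ is the indicator that $z_j$ is clear, and $\epsilon_N\downarrow0$. Put $y_j=F_1(z_j)-\chi_j\eta$, so that $y_j\ge g(z_j)$. Since $g$ is 1-Lipschitz, the tent
$$\min\{y_j+s-z_j,\;y_{j+1}+z_{j+1}-s\}$$
dominates $g$ on $[z_j,z_{j+1}]$. Its apex lies over this interval, at height $\frac12(y_j+y_{j+1}+z_{j+1}-z_j)$. The tent therefore lies below $F_2$ if $\epsilon_N$ tends to zero slowly enough. Cover the rest of $J$ by Lemma 1, with a bounded number of extra tents at the junction.

Of any two consecutive points $z_j$, at least one is clear. Indeed, for $|u|\le a/2$,
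$$b-w_2(u)=6a^2-2u^2+O(a^3)\in[5a^2,7a^2].$$
If $\chi_j=0$, the next step thus falls short of $2b_N\in\mathcal L$ by an amount in $[9a^2,15a^2]$. This amount exceeds $4\eta$ and is at most half the spacing of $\mathcal L$. So $z_{j+1}$ is clear.

Two consecutive steps consequently cover a length of at least $4w_2+\eta-o(1)$. Since $w_2\le1$ on this window, the saving relative to Lemma 1 is, up to $o(N)$, at least
$$N\int_{-a/2}^{a/2}\Big(\frac1{2w_2}-\frac1{2w_2+\eta/2}\Big)du\ge\frac{Na\eta}{10}=\frac{Na^5}{40\kappa}.$$
For small $\kappa$ this outweighs the $O(a^5)$ term in (12), and the order at level 2 is at most $\pi N/(2(1+a^5))+o(N)$.

Higher levels are constructed by Lemma 1, as in Theorem 1(i). By (12), all levels obey the same bound on the order. Thus
$$c^+\le(1+a^5)^{-2}\le1-\kappa^{5/2}r^{-5/2}.\qquad∎$$

## VI. CONCLUSION

For a fixed height and fixed leaf messages, we determined the leading term of the Bayesian loss in rapidly branching trees, over all relay strategies. A finite branching factor always improves this term when the height is at least three. At height two, only finitely many branching factors do so.

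Our proof gives a very large $r_0$. Proposition 2 shows that the least valid value is at least four. We have not determined the constants, or shown that $c^-=c^+$, for symmetric trees with $h=2$ and $3\le r<r_0$, or with $h\ge3$. We also do not know whether the power $r^{-5/2}$ in Theorem 3 is sharp.

## APPENDIX

### A. Proof of Proposition 1

*From designs to strategies.* Identify each tent with its pair $(x,y)$. A level 1 relay finds the $\theta\in[0,1]$ for which $\Lambda'(\theta)$ is nearest to its normalized log-likelihood ratio. It sends the index of the first tent of $\rho_v$ that dominates $\tau_{x(\theta),y(\theta)}$.

By (1), the index of $(x,y)$ is sent only if $x(\theta)\ge x$ and $y(\theta)\ge y$. The function $x(\cdot)$ increases from zero and $y(\cdot)$ decreases to zero. The Chernoff bound therefore shows that this index has probability at most $e^{-l(v)x}$ under $H_0$, and at most $e^{-l(v)y}$ under $H_1$.

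Each higher relay sends the index of a tent that dominates the average of the tents it receives. By independence and a union bound, the same estimates hold with an extra factor $D^{k(v)}$, where $k(v)$ is the number of relays strictly below $v$.

Every averaged pair at $f$ has $\max\{x,y\}\ge C-\Delta_N$. The fusion center declares $H_1$ exactly when $x\ge C-\Delta_N$. Both error probabilities are then at most $D^{k(f)}e^{-l(f)(C-\Delta_N)}$, and $k(f)=o(l(f))$ by Assumption 2.

For an $r$-symmetric sequence, a fixed design with weights $1/r$ has finitely many pairs. Using it with the actual weights changes the exponents by $o(1)$.

*From strategies to designs.* Choose $\eta>0$ with $\Delta(D)<\Delta_N-2\eta$. For large $n$, take a deterministic strategy with error probability at most $e^{-l(f)(C-\Delta_N+2\eta)}$. Let $Y_v$ be the message of relay $v$. To each symbol $j$ of positive probability assign the pair
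$$x=-\frac{\log\mathbb P_0(Y_v=j)}{l(v)}-\eta,\qquad y=-\frac{\log\mathbb P_1(Y_v=j)}{l(v)}-\eta,$$
and let $\rho_v$ be the maximum of the associated tents.

A symbol is at least as probable as any input tuple that produces it. Hence $\rho_v\ge g_v$ above level 1. Every tuple at $f$ leads to an error under one of the hypotheses, so for large $n$ its averaged pair satisfies
$$\max\{x,y\}\ge C-\Delta_N+\eta/2.\tag{14}$$

At level 1, fix $\theta\in(0,1)$ and tilt the leaf law by the density $(d\mathbb P_1/d\mathbb P_0)^\theta e^{-\Lambda(\theta)}$ relative to $\mathbb P_0$. For large $l(v)$, the normalized log-likelihood ratio is within $\eta/3$ of $\Lambda'(\theta)$ with tilted probability at least $1/2$. Some symbol occurs jointly with this event with tilted probability at least $1/(2D)$. Changing measure shows that its pair satisfies
$$x\le x(\theta)-\eta/3,\qquad y\le y(\theta)-\eta/3$$
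for large $n$. By continuity, finitely many values of $\theta$ suffice to dominate the whole curve. Thus $\rho_v\ge-Q$ for all level 1 relays when $n$ is large.

For an $r$-symmetric sequence, retain only the level 1 symbols just selected, and at higher levels only the symbols produced by retained tuples. Their pairs lie in a bounded set independent of $n$. Replacing the weights by $1/r$ thus changes each coordinate of an averaged pair by at most some $\delta_n\to0$. Subtract $k\delta_n$ from both coordinates of every level $k$ pair. This restores $\rho_v\ge g_v$, and the slack in (14) preserves $g_f(0)\le L$. ∎

### B. Proof of Lemma 2

Put $\delta=10^4\eta\le0.01$. For $t\in[1,2]$, we have
$$p_2(t-u)-p_1(u)=M_2-M_1+(t+\beta)(t-2u).$$
Let $\Omega_t$ be the interval of $u$ on which this difference lies in $[0,\delta]$. It has length at least $\delta/5$, and on it both $u$ and $t-u$ lie in $[0.48,1.02]$.

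On $[0.45,1.05]$ we have $1\le p_i\le2.2$ and $0.89\le p_i'\le3$. Hence
$$\int_{\Omega_t}\Big(\frac1{p_1(u)}-\frac1{p_2(t-u)}\Big)du\ge\frac{\delta^2}{50}.\tag{15}$$
Also, every horizontal or vertical section of
$$\Omega=\{(u,u')\in[0.45,1.05]^2:|p_2(u')-p_1(u)|\le2\delta\}$$
has length at most $5\delta$. Therefore
$$\iint_\Omega\big(d_1(u)+d_2(u')\big)\,du\,du'\le10\delta\eta.\tag{16}$$

Call a piece $I$ of the first partition *nested at $t$* if $I\subset N\Omega_t$ and $Nt-I$ is contained in a piece $I'$ of the second partition. Let $n(t)$ be the number of such pieces.

The interval $N\Omega_t$ contains at least $(N/2)\int_{\Omega_t}du/\omega_1(u)-2$ whole pieces of the first partition. It contains at most $(N/2)\int_{\Omega_t}du/\omega_2(t-u)+1$ points of $Nt-Z_2$. Each such point prevents at most one piece from being nested. By (15) and (16), every measurable $B\subset[1,2]$ satisfies
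$$\int_Bn(t)\,dt\ge\frac N2\Big(\frac{|B|\delta^2}{50}-10\delta\eta\Big)-3.\tag{17}$$

Call a piece of the first partition *short* if $\omega_1<p_1-2\delta$ at its midpoint. In the variable $u$, pieces have length at most $N^{-1/2}\le\eta$. In the range under consideration, $p_i$ thus varies by at most $3\eta$ on a piece. So $d_1\ge\delta$ on short pieces, and their total length in this variable is at most $\eta/\delta$.

Let $B$ be the set of $t$ at which every nested piece, if there is any, is short. For a given pair $(I,I')$, the set of $t$ with $Nt-I\subset I'$ has measure
$$\frac{(|I'|-|I|)_+}N=\frac N2\iint_{(I\times I')/N}\Big(\frac1{\omega_1(u)}-\frac1{\omega_2(u')}\Big)_+du\,du'.$$
The rectangles arising from nested pieces have disjoint interiors and lie in $\Omega$. There, the integrand is at most $2\delta+d_1(u)+d_2(u')$. Summing over the pairs with $I$ short gives
$$\int_Bn(t)\,dt\le\frac N2\Big(2\delta\cdot5\delta\cdot\frac\eta\delta+10\delta\eta\Big).$$
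Comparison with (17) yields
$$|B|\le\frac{1500\eta}\delta+\frac{300}{N\delta^2}<\frac14.$$

For $t\notin B$, let $s_1$ be the midpoint of a nested piece that is not short, and put $s_2=Nt-s_1$. Both distances $\operatorname{dist}(s_i,Z_i)$ are at least half the length of this piece. Their sum is therefore at least
$$2p_1(s_1/N)-4\delta\ge p_1(s_1/N)+p_2(s_2/N)-5\delta.\qquad∎$$
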